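# Sharp Root Anti-Concentration for Arbitrary Boundaries and Coefficient Laws

Claude

*Autonomous unpublished manuscript*

## Abstract

Dispersion arguments for algorithm configuration depend on the probability that a random equation $a(t)+\langle X,u(t)\rangle=0$, with $u(t)\in\mathbb S^{N-1}$, has a solution in a given parameter set. The coefficient-flux theorem bounds this probability by the total variation of $a$ and the length of $u$. It needs a single parameter, an absolutely continuous boundary, and a density with finite flux. We remove all three requirements, with absolute constants. Total variation is replaced by oscillation. Length is replaced by a smaller quantity, the square root of the least trace of an ellipsoid containing all differences $u(t)-u(t')$. The resulting bound is optimal for each individual boundary on a connected parameter set, under prescribed concave bounds on the flux. It also gives the order of the worst-case root probability of every law at every scale. For Lipschitz features with $p$ parameters, the exact cost of the coefficient dimension is $\Theta(1)$ for $p=1$, $\Theta(\sqrt{\log N})$ for $p=2$, and $\Theta(N^{1/2-1/p})$ for $p\ge3$. Further consequences are a dimension-free bound for centered product laws and a dispersion bound that holds for all feature maps at once.

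## 1 Introduction

The loss of a parameterized algorithm typically jumps where an instance-dependent equation vanishes. The parameter can be learned online when few of these jumps fall in any small region (Balcan et al., 2018). Balcan et al. (2026) asked which assumptions on the coefficients and features of the equation give this property.

Dewasurendra (2026) answered the question for normalized affine boundaries on an interval $I$. That paper associates with a coefficient density $f$ a normal flux $\mathcal R_0(f)$ and a tangential flux $\mathcal R_1(f)$. Its main theorem states that, for absolutely continuous $a$ and $u$,

$$
\mathbb P\{\exists t\in I:\ a(t)+\langle X,u(t)\rangle=0\}\le \mathcal R_0(f)\operatorname{TV}_I(a)+\mathcal R_1(f)\operatorname{Len}_I(u). \tag{1}
$$

Both coefficients are attained by infinitesimal translations and rotations.

Three questions remain. What holds when a flux is infinite, as it can be for heavy-tailed or discrete coefficients? What holds for several parameters, or for rough features? For a given boundary, are total variation and length the right measures of size?

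We answer all three up to absolute constants. Let the parameter range over any compact connected set. Let $\delta$ be the oscillation of $a$, let $M=\max|a|$, and let $\tau$ be the *trace diameter* of the range of $u$, defined in (4). Then, for $\rho_0>0$ and $\rho_1\ge1$,

$$
\sup_{\mathcal R_0(f)\le\rho_0,\ \mathcal R_1(f)\le\rho_1}\mathbb P\{\text{root}\}\ \asymp\ \min\Big\{1,\ \min\big(\rho_0\delta,\ \rho_1\sqrt{\delta/M}\big)+\rho_1\tau\Big\}. \tag{2}
$$

On an interval, $\delta\le\operatorname{TV}(a)$ and $\tau\le\operatorname{Len}(u)$. Thus (2) is never worse than (1) by more than a constant factor, and it can be small when the right side of (1) is infinite. A version for arbitrary laws uses fluxes measured at a positive scale.

The theorem has the following consequences.

- For every law and every length, translations and great-circle rotations are extremal up to a constant. For the Cauchy example on which (1) is vacuous, the worst root probability at length $\epsilon$ is $\Theta(\epsilon\log(1/\epsilon))$.
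- For Hölder and Lipschitz features on a $p$-dimensional ball, we find the exact order of growth in $N$ for every $p$ and every exponent in $(0,1]$. The dimension-free conclusion of (1) extends to curves of exponent above $1/2$. It fails for two Lipschitz parameters, by a factor of order $\sqrt{\log N}$.
- Exponential features satisfy a root bound on whole balls that depends on neither $p$ nor $N$. For centered product laws, the flux is also dimension-free.
- A sample of $T$ coefficient vectors is dispersed for all feature maps simultaneously, with additive error $O(N\log T)$ and no Pfaffian hypothesis.

The tools have classical sources. Trace diameter is a 2-summing norm (Pietsch, 1967) and is familiar in differential privacy (Nikolov and Tang, 2023). Averaging over a random direction to control an ellipsoid is the idea of the Minlos lemma. The new results are the covering of a swept set by random planar rotations, the matching laws for each boundary, and the root bounds that follow.

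## 2 Finite-Scale Flux and Trace Diameter

Throughout, $N\ge2$ and $\|\cdot\|$ is the Euclidean norm. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. A *boundary* is a continuous map $(a,u):\Theta\to\mathbb R\times\mathbb S^{N-1}$ on a nonempty compact metric space. Its swept set is the closed set

$$
\mathcal A(a,u)=\{x\in\mathbb R^N:\ \exists t\in\Theta,\ a(t)+\langle x,u(t)\rangle=0\}.
$$

In the suprema below, $e,v$ are orthonormal and $J$ is a bounded interval of positive length. The fluxes in (1) are

$$
\mathcal R_0(f)=\sup_{e,J}\frac{\mathbb P\{\langle X,e\rangle\in J\}}{|J|},\qquad
\mathcal R_1(f)=\sup_{e,v,J}\frac{\mathbb E[|\langle X,v\rangle|\mathbf 1\{\langle X,e\rangle\in J\}]}{|J|}.
$$

For any Borel probability law $\mu$ and $r\ge0$, define the *finite-scale fluxes*

$$
\begin{aligned}
Q_0^\mu(r)&=\sup_{e,s}\ \mu\{x:\ s\le\langle x,e\rangle\le s+r\},\\
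Q_1^\mu(r)&=\sup_{e,v,s}\ \mu\{x:\ \exists\theta\in[0,r],\ \langle x,e\cos\theta+v\sin\theta\rangle=s\}.
\end{aligned}
$$

They depend only on two-dimensional marginals. Both are nondecreasing and subadditive in $r$, and convex in $\mu$. A half turn with $s=0$ sweeps every point, so $Q_1^\mu(\pi)=1$. For a density with finite fluxes, (1) applied to a translation and to a rotation gives

$$
Q_0(r)\le\mathcal R_0r,\qquad Q_1(r)\le\mathcal R_1r. \tag{3}
$$

In particular, $\mathcal R_1\ge1/\pi$.

For a compact set $U\subset\mathbb R^N$, let $w_U(x)=\max_{u,u'\in U}\langle x,u-u'\rangle$. The trace diameter of $U$ is

$$
\tau(U)=\min\big\{\sqrt{\operatorname{tr}\Sigma}:\ \Sigma\succeq0,\ \ w_U(x)^2\le x^\top\Sigma x\text{ for all }x\big\}. \tag{4}
$$

For a boundary, write

$$
\delta=\max a-\min a,\qquad M=\max|a|,\qquad \eta=\sqrt{\delta/M},\qquad\tau=\tau(u(\Theta)),
$$

with $\eta=0$ when $\delta=0$.

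**Theorem 1 (General flux bound).** *For every probability law $\mu$ on $\mathbb R^N$ and every boundary,*

$$
\mu(\mathcal A(a,u))\le\min\{Q_0^\mu(\delta),\ Q_1^\mu(\pi\eta)\}+11\,Q_1^\mu(5\tau). \tag{5}
$$

*For a density with finite fluxes, the right side is at most $\min\{\mathcal R_0\delta,\pi\mathcal R_1\eta\}+55\,\mathcal R_1\tau$.*

The proof is a covering argument. One slab of width $\delta$ accounts for translation. For the other swept points, we add the semiaxes of the optimal ellipsoid with random signs and rotate in the resulting direction. With probability at least $3/16$, each such point is reached by one of two rotations through angle $5\tau$. The cover does not depend on $\mu$. Appendix B gives the details.

**Theorem 2 (Sharpness for each boundary).** *Let $\omega_0,\omega_1$ be concave nondecreasing functions on $[0,\infty)$ that vanish at zero. Suppose $\omega_0$ is unbounded and $\omega_1(\pi)\ge2$. For a boundary with connected $\Theta$, put*

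$$
\Phi=\min\big\{1,\ \min\{\omega_0(\delta),\omega_1(\eta)\}+\omega_1(\tau)\big\}.
$$

*Then*

$$
c\,\Phi\le\sup\{\mu(\mathcal A(a,u)):\ Q_0^\mu\le\omega_0,\ Q_1^\mu\le\omega_1\}\le55\,\Phi. \tag{6}
$$

*If $\omega_i(r)=\rho_ir$ with $\rho_0>0$ and $\rho_1\ge1$, the same bounds hold for the supremum over densities with $\mathcal R_i\le\rho_i$, $i=0,1$. This is (2).*

Two laws give the lower bound. For the term in $\tau$, a dual solution of (4) yields a random vector with bounded second moments along which $u(\Theta)$ always has width of order $\min\{1,\tau\}$. Gaussian smoothing makes its flux bounded. For the offset term, we use a flattened Gaussian of thickness $\delta$ and radius $\sqrt{\delta M}$. Both are constructed in Appendix C.

The next lemma collects the standard rules for computing $\tau$. Appendix A proves it.

**Lemma 3 (Trace diameter).** *For compact $U\subset\mathbb R^N$,*

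$$
\tau(U)^2=\sup\Big\{\sum_iw_U(x_i)^2:\ \sum_ix_ix_i^\top=I\Big\}, \tag{7}
$$

*where the sums are finite. Moreover:*

1. *$\operatorname{diam}U\le\tau(U)\le\sqrt k\operatorname{diam}U$ if $U$ lies in a $k$-dimensional affine subspace.*
2. *$\tau(U+U')\le\tau(U)+\tau(U')$.*
3. *If $w_U(x)\le\sum_k\|A_kx\|$ for linear maps $A_k$, then $\tau(U)\le\sum_k\|A_k\|_{\mathrm{HS}}$.*
4. *The range of an absolutely continuous curve has trace diameter at most the length of the curve.*

**Corollary 4 (Every law at every scale).** *Fix $\mu$ and $r_0,r_1\ge0$. Take the supremum of $\mu(\mathcal A(a,u))$ over absolutely continuous curves with $\operatorname{TV}(a)\le r_0$ and $\operatorname{Len}(u)\le r_1$, or over all boundaries with $\delta\le r_0$ and $\tau\le r_1$. Both suprema lie between*

$$
\max\{Q_0^\mu(r_0),Q_1^\mu(r_1)\}\qquad\text{and}\qquad Q_0^\mu(r_0)+55\,Q_1^\mu(r_1).
$$

Indeed, the first class contains the translations and rotations that define $Q_0$ and $Q_1$, and it lies in the second class by Lemma 3. Theorem 1 and subadditivity give the upper bound.

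For example, let $X_1$ be uniform on $[-1,1]$ and let $X_2$ be an independent standard Cauchy variable. Dewasurendra (2026) shows that $\mathcal R_0<\infty=\mathcal R_1$ for this law. For $0<r\le1/2$, we have

$$
Q_1(r)\asymp r\log(1/r).
$$

For the upper bound, a point swept by a rotation satisfies $|\langle x,e\rangle-s|\le r\|x\|$. On the part of the support where $2^k\le1+|x_2|<2^{k+1}$, these points occupy area $O(r4^k)$ and the density is $O(4^{-k})$. Sum over $2^k\le1/r$. The rest of the support has mass $O(r)$. For the lower bound, rotating $(1,0)$ toward $(0,1)$ with $s=0$ sweeps $\{0\le x_1\le-rx_2\}$, which has mass at least $r\log(1+r^{-2})/(4\pi)$. By Corollary 4, $r\log(1/r)$ is the exact worst-case order when $r_0=r_1=r$.

## 3 Several Parameters and Rough Features

Let $B^p$ be the closed Euclidean unit ball of $\mathbb R^p$, and let $0<\gamma\le1$. Define

$$
\Lambda_{p,\gamma}(N)=\begin{cases}
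1,&p<2\gamma,\\
\log N,&(p,\gamma)=(1,\tfrac12),\\
\sqrt{\log N},&(p,\gamma)=(2,1),\\
N^{1/2-\gamma/p},&p>2\gamma.
\end{cases}
$$

**Theorem 5 (Exact dimension dependence).** *Let $\mathcal U_L$ be the class of maps $u:B^p\to\mathbb S^{N-1}$ with $\|u(t)-u(t')\|\le L\|t-t'\|^\gamma$. Every $u\in\mathcal U_L$ has $\tau\le CL\Lambda_{p,\gamma}(N)$. For $\rho_0>0$ and $\rho_1\ge1$,*

$$
\sup_{u\in\mathcal U_L}\ \sup_{\mathcal R_0(f)\le\rho_0,\ \mathcal R_1(f)\le\rho_1}\mathbb P\{\exists t\in B^p:\langle X,u(t)\rangle=0\}\ \asymp\ \min\{1,\rho_1L\Lambda_{p,\gamma}(N)\}. \tag{8}
$$

*The constants depend only on $p$ and $\gamma$. They are absolute when $\gamma=1$.*

By Theorem 2, it is enough to find the largest trace diameter in $\mathcal U_L$. Chaining gives the upper bound except when $(p,\gamma)=(2,1)$, where a logarithmic Sobolev embedding saves a factor $\sqrt{\log N}$. The extremal features are disjoint bumps when $p>2\gamma$ and translates of a truncated logarithm when $p=2\gamma$. The proof is in Appendix D.

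Structured features can avoid the growth in (8).

**Corollary 6 (Exponential features).** *Let $F_i(t)=c_ie^{\langle b_i,t\rangle}$, where the $c_i$ are not all zero and $b_1,\dots,b_N\in\mathbb R^p$ lie in a ball of radius $B$. On any parameter ball of radius $r$, the map $F/\|F\|$ has $\tau\le2(e^{2Br}-1)$. Hence, for a density with finite fluxes,*

$$
\mathbb P\{\langle X,F(\cdot)\rangle\text{ has a zero in the ball}\}\le C\,\mathcal R_1Br.
$$

This extends the one-parameter exponential bound of Dewasurendra (2026) to any number of kernel parameters, with no factor of $p$ or $N$. Appendix D.3 proves it.

## 4 Product Laws

For independent coefficients in $[-R,R]$ with densities at most $\kappa$, the earlier bound charges $\sqrt2\,\kappa R\sqrt N$ per unit of spherical speed (Dewasurendra, 2026, Theorem 6). The factor $\sqrt N$ is caused entirely by the mean.

**Proposition 7 (Centered product flux).** *Let $\alpha$ have independent coordinates in $[-R,R]$, each with density at most $\kappa$, and let $m=\mathbb E\alpha$. The law of $\alpha-m$ has $\mathcal R_0\le\sqrt2\kappa$ and $\mathcal R_1\le7\kappa R$. Consequently, every boundary satisfies*

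$$
\mathbb P\{\alpha\in\mathcal A(a,u)\}\le\sqrt2\,\kappa\operatorname{osc}_\Theta(a+\langle m,u\rangle)+C\kappa R\,\tau. \tag{9}
$$

The proof, in Appendix E, uses the fact that exponential tilting preserves independence.

For a monic polynomial of degree $d\ge2$, the normalized boundary has $\operatorname{Lip}(a)\le\sqrt d$ and $\operatorname{Lip}(u)\le d-1$ (Dewasurendra, 2026, Lemma 7). Thus (9) bounds the probability of a root in $I$ by

$$
C\kappa\{\sqrt d+(R+\|m\|)d\}\,|I|.
$$

For centered coefficients, the leading rate drops from $\kappa Rd^{3/2}$ to $\kappa Rd$.

## 5 Uniform Dispersion

The cover behind Theorem 1 applies to empirical measures. A concentration bound for slabs and planar rotations therefore controls every boundary.

**Corollary 8 (Dispersion for all feature maps).** *Let $X_1,\dots,X_T$ be iid with law $\mu$, let $0<\beta<1$, and let $\Psi(a,u)$ be the right side of (5). With probability at least $1-\beta$, simultaneously for all boundaries,*

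$$
\#\{i:X_i\in\mathcal A(a,u)\}\le2T\,\Psi(a,u)+C\{N\log(2T)+\log(1/\beta)\}. \tag{10}
$$

The proof is in Appendix E. As an application, suppose the discontinuities in round $i$ lie in $\{t\in\mathbb R^p:a(t)+\langle X_i,u(t)\rangle=0\}$, where $a$ and $u$ are $L$-Lipschitz and the fluxes are finite. By Theorem 5, on the event (10) every ball of radius $r$ meets the discontinuities of at most

$$
C\big\{TLr\,(\mathcal R_0+\mathcal R_1\Lambda_{p,1}(N))+N\log(2T)+\log(1/\beta)\big\}
$$

rounds. This is dispersion in the ball form of Balcan et al. (2018). The feature map may be chosen after the sample is seen.

## 6 Related Work and Scope

The closest result is Theorem 1 of Dewasurendra (2026), which we use through (3). Its area-formula proof descends from the expected-zero formula of Edelman and Kostlan (1995), and so counts a swept point once for each visit. The cover used here depends only on the set of hyperplanes.

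Wang et al. (2026) find the exact interval constant for a $C^1$ feature curve when the law is dominated by the uniform measure on a symmetric convex body. For monic polynomials under arbitrary laws, they characterize finiteness of the interval constant through the ordered roots. Their lower bound concentrates the density on the hitting event, a device we also use. Zhang et al. (2026) study the polynomial question through conditional coefficient densities. These results concern one parameter and bounds linear in the interval length.

In the notation of Nikolov and Tang (2023), $\tau(U)=\Gamma_2(U-U)$. They prove subadditivity and a dual formula for $\Gamma_2$, and we claim no novelty for Lemma 3. Our averaging step follows the principle of Minlos (1959). The combination of random signs with the Paley–Zygmund inequality is also standard in Nikishin–Maurey factorization. In Theorem 5, the entropy integral is the usual one for square-integrable increments (Pisier, 1983). The $\log N$ case is a form of the Menshov–Rademacher phenomenon, and the planar upper bound adapts the inequality of Brezis and Gallouet (1980).

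Our results are sharp up to constants, and we have not optimized the number 55. Inequality (1) keeps the better constant when $\tau$ is close to the length. Theorem 2 is a worst case over a class of laws, so a particular law may do much better on a particular boundary. Corollary 8 assumes identically distributed rounds and a common feature map. The earlier Pfaffian dispersion bound allows both to vary, but it controls paths rather than balls and has additive error $\tilde O(\sqrt T)$.

## 7 Conclusion

Under flux constraints, the largest root probability of a boundary on a connected set is determined, up to absolute constants, by three numbers: the oscillation of its offset, the size of its offset, and the trace diameter of its normals. Length is one upper bound on the last of these. The same description covers rough features, several parameters, and laws without densities, and it identifies the Hölder classes for which flux gives a dimension-free guarantee.

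## A Trace Diameter

The definition shows that $\tau$ is monotone, translation invariant, and positively homogeneous.

*Proof of Lemma 3.* For $S\succeq0$, let $H(S)$ be the supremum of $\sum_iw_U(x_i)^2$ over finite decompositions $S=\sum_ix_ix_i^\top$. Every $\Sigma$ feasible in (4) has $H(I)\le\operatorname{tr}\Sigma$, so $H(I)\le\tau(U)^2$.

The function $H$ is finite, superadditive, and positively homogeneous, and hence concave. It has a supergradient $\Sigma$ at the interior point $I$ of the positive semidefinite cone:

$$
H(S)\le H(I)+\operatorname{tr}\Sigma(S-I).
$$

Taking $S=0$ and $S=2I$ gives $\operatorname{tr}\Sigma=H(I)$. Taking $S=xx^\top$ then gives $w_U(x)^2\le x^\top\Sigma x$. Thus $\Sigma$ is feasible, which proves (7).

For part 1, feasibility forces $\lambda_{\max}(\Sigma)\ge(\operatorname{diam}U)^2$. Conversely, $(\operatorname{diam}U)^2$ times the projection onto the span of $U-U$ is feasible. Parts 2 and 3 follow from (7) and Minkowski's inequality, since $w_{U+U'}=w_U+w_{U'}$ and $\sum_i\|Ax_i\|^2=\|A\|_{\mathrm{HS}}^2$. For a curve $u$ of length $\ell$, Cauchy–Schwarz gives

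$$
w_U(x)^2\le\Big(\int|\langle x,u'\rangle|\Big)^2\le\ell\int_{u'\ne0}\frac{\langle x,u'\rangle^2}{\|u'\|}.
$$

The last quadratic form has trace $\ell^2$, which proves part 4. $\square$

## B The Random Cover

For orthonormal $e,v$, write $y=\langle x,e\rangle$ and $z=\langle x,v\rangle$. The *fan* $W(e,v,s,\epsilon)$ of half-angle $\epsilon$ is the set of $x$ for which $s$ lies in the convex hull of the three numbers

$$
y,\qquad y\cos\epsilon-|z|\sin\epsilon,\qquad y\cos\epsilon+|z|\sin\epsilon.
$$

These are the values of $\langle x,e\cos\theta+v\sin\theta\rangle$ at $\theta=0,\pm\epsilon$. By the intermediate value theorem,

$$
\mu(W(e,v,s,\epsilon))\le Q_1^\mu(2\epsilon). \tag{11}
$$

**Lemma 9 (Random cover).** *Suppose $\tau\le2/5$. Put $\epsilon=5\tau/2$, fix $e\in U=u(\Theta)$, and let*

$$
S=\{x:\ -\max a\le\langle x,e\rangle\le-\min a\}.
$$

*There are random fans $W_+,W_-$ of half-angle $\epsilon$, taking finitely many values, such that for every $x$,*

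$$
\mathbf 1_{\mathcal A(a,u)}(x)\le\mathbf 1_S(x)+\tfrac{16}3\,\mathbb E[\mathbf 1_{W_+}(x)+\mathbf 1_{W_-}(x)]. \tag{12}
$$

*Proof.* If $\tau=0$, then $\mathcal A(a,u)\subseteq S$. Assume $\tau>0$. Let $\Sigma$ attain (4), and let $P$ be the projection onto $e^\perp$. The matrix $P\Sigma P$ has trace at most $\tau^2$. After increasing one eigenvalue on $e^\perp$ if necessary, we obtain an orthonormal basis $(e_i)$ of $e^\perp$ and numbers $\lambda_i\ge0$ with

$$
\sum_i\lambda_i=\tau^2,\qquad w_U(Px)^2\le\sigma(x)^2:=\sum_i\lambda_i\langle x,e_i\rangle^2.
$$

For $u\in U$, we have $\langle x,u\rangle=y\langle e,u\rangle+\langle Px,u-e\rangle$. Also $\|u-e\|\le\tau$, so the angle between $u$ and $e$ is at most $\pi\tau/2\le\epsilon$. Hence

$$
|\langle x,u\rangle-y\langle e,u\rangle|\le\sigma(x),\qquad0<\cos\epsilon\le\langle e,u\rangle\le1. \tag{13}
$$

Let $\xi_i$ be independent uniform signs, and set $v=\tau^{-1}\sum_i\xi_i\sqrt{\lambda_i}\,e_i$. This is a unit vector orthogonal to $e$. For fixed $x$, the variable $z=\langle x,v\rangle$ satisfies $\mathbb Ez^2=\sigma(x)^2/\tau^2$ and $\mathbb Ez^4\le3(\mathbb Ez^2)^2$. The Paley–Zygmund inequality gives $\mathbb P\{z^2\ge\mathbb Ez^2/4\}\ge3/16$. Since $\epsilon\le1$, we have $\sin\epsilon\ge4\epsilon/5=2\tau$. Therefore

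$$
\mathbb P\{|z|\sin\epsilon\ge\sigma(x)\}\ge3/16. \tag{14}
$$

Put $s=-\min a$. Define $W_+=W(e,v,s,\epsilon)$ if $s\ge0$, and $W_+=W(e,v,s\cos\epsilon,\epsilon)$ if $s<0$. Suppose $x\in\mathcal A(a,u)$ and $y>s$. Some $u\in U$ has $\langle x,u\rangle\le s$. Write $k=\langle e,u\rangle$. On the event in (14), inequality (13) gives

$$
ky\le s+|z|\sin\epsilon.
$$

If $s\ge0$, then $y>0$ and $y\cos\epsilon-|z|\sin\epsilon\le s<y$. If $s<0$, then

$$
0<(y-s)\cos\epsilon\le k(y-s)\le(1-k)s+|z|\sin\epsilon\le|z|\sin\epsilon.
$$

In both cases $x\in W_+$. Thus $\mathbb P\{x\in W_+\}\ge3/16$.

For swept points with $y<-\max a$, apply this argument to $(-x,-a)$. The reflection of a fan through the origin is a fan, and this defines $W_-$. $\square$

*Proof of Theorem 1.* If $\tau>2/5$, subadditivity gives $Q_1(5\tau)\ge Q_1(\pi/2)\ge1/2$, and (5) is trivial. Otherwise, integrate (12) against $\mu$ and use (11):

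$$
\mu(\mathcal A(a,u))\le\mu(S)+\tfrac{32}3Q_1(5\tau).
$$

It remains to prove

$$
\mu(S)\le\min\{Q_0(\delta),Q_1(\pi\eta)\}. \tag{15}
$$

The first bound holds by definition. The second is immediate if $\eta\ge1$, and also if $\eta=0$, when $S$ is a hyperplane.

Suppose $0<\eta<1$. After changing the sign of $e$ if needed, $S=\{M-\delta\le y\le M\}$. Choose $\phi\in(0,\pi/2)$ with $\cos\phi=1-\eta^2$. On $S$ we have $y\cos\phi\le M-\delta\le y$. Hence $S\subseteq W(e,v,M-\delta,\phi)$ for any unit $v\perp e$. Finally, $\eta^2=2\sin^2(\phi/2)\ge4\phi^2/\pi^2$, so $2\phi\le\pi\eta$. Now (11) proves (15). The statement for densities follows from (3). $\square$

## C Matching Lower Bounds

In this appendix, $\Theta$ is connected, $U=u(\Theta)$, and $G$ is a standard Gaussian vector. Call a pair $(r_0,r_1)$ of positive numbers *realizable* if some density $g$ concentrated on $\mathcal A(a,u)$ has

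$$
\mathcal R_0(g)\le C_0/r_0,\qquad\mathcal R_1(g)\le C_0/r_1.
$$

Here $C_0\ge1$ is a sufficiently large absolute constant. Conditioning on an event of probability $q$ multiplies each flux by at most $1/q$. By connectedness, $x\in\mathcal A(a,u)$ whenever $a+\langle x,u\rangle$ takes both signs.

### C.1 A law for the normals

**Lemma 10.** *If $\tau>0$, then $(r_0,\min\{1,\tau\})$ is realizable for every $r_0>0$.*

*Proof.* Put $h=\min\{1,\tau\}$. We first construct $X=V+G$, where $V$ is independent of $G$ and $\mathbb EVV^\top\preceq I$, such that

$$
\mathbb P\Big\{\min_{u\in U}\langle X,u\rangle<0<\max_{u\in U}\langle X,u\rangle\Big\}\ge ch. \tag{16}
$$

If $\operatorname{diam}U\ge1$, take $V=0$. Two points of $U$ make an angle of at least $\pi/3$, and $G^\perp$ strictly separates them with probability at least $1/3$.

Suppose $\operatorname{diam}U<1$. By (7), there are $x_i$ with $\sum_ix_ix_i^\top=I$ and $b^2:=\sum_iw_U(x_i)^2\ge\tau^2/4$. Discard those with $w_U(x_i)=0$, and let

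$$
V=\frac{h\,x_i}{2w_U(x_i)}\quad\text{with probability}\quad\frac{w_U(x_i)^2}{b^2}.
$$

Then $\mathbb EVV^\top\preceq h^2I/(4b^2)\preceq I$, and $w_U(V)=h/2$ always.

Fix $u_0\in U$. By Markov's inequality, $|\langle V,u_0\rangle|\le2$ with probability at least $3/4$. Condition on such a value of $V$, and choose $u_\pm\in U$ with $\langle V,u_+-u_-\rangle=h/2$. The vectors $m=(u_++u_-)/2$ and $d=(u_+-u_-)/2$ are orthogonal, and

$$
\sqrt3/2\le\|m\|\le1,\qquad|\langle V,m\rangle|\le5/2,\qquad\langle V,d\rangle=h/4.
$$

The events $\langle G,d\rangle\ge0$ and $|\langle X,m\rangle|<h/4$ are conditionally independent. They have probabilities $1/2$ and at least $ch$. On their intersection, $\langle X,u_-\rangle<0<\langle X,u_+\rangle$. This proves (16).

Next we bound the fluxes of $X$. For orthonormal $e,v$, the law of $\langle X,e\rangle$ given $V$ and $\langle G,v\rangle$ is normal with variance one. Also $\mathbb E|\langle X,v\rangle|\le\sqrt2$. Hence $\mathcal R_0\le(2\pi)^{-1/2}$ and $\mathcal R_1\le\pi^{-1/2}$.

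Replacing $X$ by $\lambda X$ divides $\mathcal R_0$ by $\lambda$ and leaves $\mathcal R_1$ unchanged. Since $a$ is bounded, the event in (16) implies $\lambda X\in\mathcal A(a,u)$ for all large $\lambda$. By Fatou's lemma, $\mathbb P\{\lambda X\in\mathcal A(a,u)\}\ge ch/2$ for all large $\lambda$. Condition $\lambda X$ on this event, with $\lambda$ large enough for the required bound on $\mathcal R_0$. $\square$

### C.2 A law for the offset

**Lemma 11.** *If $\delta>0$ and $\tau\le\eta/2$, then $(\delta,\eta)$ is realizable.*

*Proof.* Let $t_+$ maximize $a$, let $t_-$ minimize it, and put $\bar a=(a(t_+)+a(t_-))/2$. Let $e=u(t_+)$, let $P$ project onto $e^\perp$, and write $G_1=\langle G,e\rangle$. Define

$$
X=(-\bar a+\delta G_1)e+\sqrt{\delta M}\,PG.
$$

The number $k=\langle e,u(t_-)\rangle$ satisfies $0\le1-k\le\tau^2/2\le\delta/(8M)$. We have

$$
\begin{aligned}
a(t_+)+\langle X,u(t_+)\rangle&=\delta/2+\delta G_1,\\
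a(t_-)+\langle X,u(t_-)\rangle&=-\delta/2+\bar a(1-k)+k\delta G_1+\sqrt{\delta M}\,\langle PG,u(t_-)\rangle.
\end{aligned}
$$

If $|G_1|\le1/4$ and $\langle PG,u(t_-)\rangle\le0$, the first value is at least $\delta/4$ and the second is at most $-\delta/8$. These two events are independent, so $\mathbb P\{X\in\mathcal A(a,u)\}\ge c$.

Now take orthonormal $n,v$ and put $b=\|Pn\|$. Bessel's inequality gives $|\langle e,v\rangle|\le b$. Let $\sigma_n,\sigma_v$ be the standard deviations of $\langle X,n\rangle,\langle X,v\rangle$. Since $\delta\le2M$,

$$
\sigma_n\ge\max\{\delta/\sqrt2,\ b\sqrt{\delta M}\},\qquad\sigma_v\le\sqrt{2\delta M},\qquad|\mathbb E\langle X,v\rangle|\le Mb.
$$

In particular, $\mathcal R_0\le1/\delta$. Given that $\langle X,n\rangle$ has standardized value $\zeta$, Gaussian regression bounds the conditional mean of $|\langle X,v\rangle|$ by $Mb+\sigma_v(1+|\zeta|)$. The standard normal density $\varphi$ satisfies $(1+|\zeta|)\varphi(\zeta)\le1$. Therefore

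$$
\mathcal R_1\le\sup_{n,v}\frac{Mb+\sigma_v}{\sigma_n}\le\frac3\eta.
$$

Conditioning $X$ on $\mathcal A(a,u)$ completes the proof. $\square$

### C.3 Meeting the flux constraints

*Proof of Theorem 2.* Concavity and monotonicity give

$$
\omega_i(r)\ge\omega_i(r')\min\{1,r/r'\}\qquad(r\ge0,\ r'>0). \tag{17}
$$

The upper bounds follow from Theorem 1, (17), and (3).

Let $g$ realize $(r_0,r_1)$. By (3), $Q_i^g(r)\le C_0\min\{1,r/r_i\}$. Choose $\sigma$ with $\omega_0(\sigma)\ge2$, and let $g_\sigma$ be the density of $\sigma G$. Its fluxes are $\mathcal R_0\le1/\sigma$ and $\mathcal R_1=1/\pi$. By (3) and (17),

$$
Q_0^{g_\sigma}(r)\le\min\{1,r/\sigma\}\le\omega_0(r)/2,\qquad Q_1^{g_\sigma}(r)\le\min\{1,r/\pi\}\le\omega_1(r)/2.
$$

Set

$$
q=\frac{\min\{1,\omega_0(r_0),\omega_1(r_1)\}}{2C_0},\qquad f=qg+(1-q)g_\sigma.
$$

Inequality (17) gives $qQ_i^g\le\omega_i/2$. Hence $Q_i^f\le\omega_i$, and $f$ gives $\mathcal A(a,u)$ mass at least $q$. When $\omega_i(r)=\rho_ir$, both $q\mathcal R_i(g)$ and $\mathcal R_i(g_\sigma)$ are at most $\rho_i/2$, so also $\mathcal R_i(f)\le\rho_i$.

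If $\tau>0$, use Lemma 10 with $\omega_0(r_0)\ge1$. Since $\omega_1(1)\ge2/\pi$, the supremum in (6) is at least $c\min\{1,\omega_1(\tau)\}$. This is trivial if $\tau=0$.

The supremum is also at least $c\min\{1,\omega_0(\delta),\omega_1(\eta)\}$. This is trivial if $\delta=0$. Otherwise, it follows from Lemma 11 when $\tau\le\eta/2$. When $\tau>\eta/2$, it follows from the previous bound and $\omega_1(\eta)\le2\omega_1(\tau)$. The sum of the two minima is at least $\Phi$. $\square$

## D Hölder and Exponential Features

### D.1 Upper bounds in Theorem 5

By homogeneity, it suffices to bound $\tau(U)$ for $U=\phi(B^p)$, where $\phi:B^p\to\mathbb R^N$ has $\gamma$-Hölder constant at most one. Put $q=p/(2\gamma)$ and $r_k=2^{1-k}$. Let $U_0$ be a single point of $U$, which is an $r_0$-net. For $k\ge1$, the volume bound for nets of $B^p$ supplies an $r_k$-net $U_k\subseteq U$ with

$$
|U_k|^{1/2}\le(3/r_k^{1/\gamma})^{p/2}\le(3/r_k)^q.
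$$

Let $D_k$ consist of the differences between each point of $U_k$ and a chosen nearest point of $U_{k-1}$. This set has at most $|U_k|$ points and diameter at most $4r_k$. Moreover,

$$
U\subseteq U_0+D_1+\dots+D_K+r_KB^N.
$$

Apply parts 1 and 2 of Lemma 3 and let $K\to\infty$:

$$
\tau(U)\le\sum_{k\ge1}4r_k\min\{\sqrt N,(3/r_k)^q\}\le8\int_0^1\min\{\sqrt N,(3/r)^q\}\,dr.
$$

The integral is at most $3/(1-q)$ if $q<1$, at most $C\log N$ if $q=1$, and at most $\frac{3q}{q-1}N^{1/2-\gamma/p}$ if $q>1$. When $\gamma=1$ and $p\ge3$, we have $q\ge3/2$, so the constant is absolute.

It remains to treat $(p,\gamma)=(2,1)$. For $0<s\le1$, let $\phi_s(t)$ be the average of $\phi$ over the disc $D(t,s)=(1-s)t+sB^2\subseteq B^2$. Then $\phi_1$ is constant and $\|\phi(t)-\phi_s(t)\|\le2s$. Fix $x$ and write $g=\langle x,\phi\rangle$. Differentiating the average gives

$$
|\partial_s\langle x,\phi_s(t)\rangle|\le\frac2{\pi s^2}\int_{D(t,s)}\|\nabla g\|.
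$$

Thus, for $0<\epsilon<1$,

$$
|\langle x,\phi_\epsilon(t)-\phi_1\rangle|\le\int_{B^2}K_t\|\nabla g\|,\qquad K_t=\frac2\pi\int_\epsilon^1s^{-2}\mathbf 1_{D(t,s)}\,ds.
$$

Two of these discs, with radii $s\le s'$, intersect in area at most $\pi s^2$. Hence

$$
\|K_t\|_{L^2}^2\le\frac8\pi\int_\epsilon^1\!\int_s^1(s')^{-2}\,ds'\,ds\le\frac8\pi\log\frac1\epsilon.
$$

By Cauchy–Schwarz,

$$
w_{\phi_\epsilon(B^2)}(x)^2\le\frac{32}\pi\log\frac1\epsilon\int_{B^2}\|D\phi^\top x\|^2.
$$

Since $\|D\phi\|_{\mathrm{HS}}^2\le2$ almost everywhere, this quadratic form has trace at most $64\log(1/\epsilon)$. The inclusion $U\subseteq\phi_\epsilon(B^2)+2\epsilon B^N$ now gives

$$
\tau(U)\le8\sqrt{\log(1/\epsilon)}+4\epsilon\sqrt N.
$$

Take $\epsilon=N^{-1/2}$. This proves the bound on $\tau$ in every case, and Theorem 1 gives the upper bound in (8).

### D.2 Lower bounds in Theorem 5

Put $n=N-1$. We construct $\phi:B^p\to\mathbb R^n$ with $\gamma$-Hölder constant at most one and

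$$
\Big(\sum_j(\operatorname{osc}\phi_j)^2\Big)^{1/2}\ge c\,\Lambda_{p,\gamma}(N). \tag{18}
$$

To see that this suffices, translate so that $\phi(0)=0$. Put $y=\min\{L,1\}\phi/2$ and $u=(\sqrt{1-\|y\|^2},y)$. The lift from $y$ to $u$ is 2-Lipschitz on $\|y\|\le1/2$, so $u\in\mathcal U_L$. Using the standard basis in (7) gives $\tau\ge c\min\{L,1\}\Lambda_{p,\gamma}(N)$. Theorem 2 then gives the lower bound in (8). For $L>1$, this step uses $\rho_1\Lambda_{p,\gamma}(N)\ge\log2$.

If $p<2\gamma$, then $p=1$ and we take $\phi(t)=(t/2,0,\dots,0)$. In the other cases, put $r=n^{-1/p}$. The balls of radius $r$ around a maximal $r$-separated subset cover $B^p$. Comparing volumes, we find $t_1,\dots,t_n\in B^p$ with pairwise distances at least $r$. Each $t_j$ is at distance at least one from some point of $B^p$.

If $p>2\gamma$, take

$$
\phi_j(t)=\tfrac12\,(r/2-\|t-t_j\|)_+^\gamma.
$$

Each coordinate has Hölder constant at most $1/2$, and at most one coordinate is nonzero at any point. Thus $\phi$ has Hölder constant at most one. Also $\operatorname{osc}\phi_j\ge r^\gamma/4$, which proves (18) with an absolute constant.

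If $p=2\gamma$, let

$$
\psi_j(t)=\log(r+\|t-t_j\|).
$$

Then $\operatorname{osc}\psi_j\ge\log(1+1/r)\ge\frac12\log N$. The left side of (18) for $\psi$ is therefore at least $\frac12\sqrt n\log N$. It remains to divide $\psi$ by its Hölder constant.

When $p=2$, a packing argument shows that at most $C(k+1)$ indices satisfy $kr\le\|t-t_j\|<(k+1)r$. Away from the points $t_j$,

$$
\sum_j\|\nabla\psi_j(t)\|^2\le Cr^{-2}\sum_{0\le k\le2/r}\frac1{k+1}\le Cn\log N.
$$

Hence $\psi$ is $C\sqrt{n\log N}$-Lipschitz, and (18) follows.

When $p=1$, fix $t,t'$ and put $h=|t-t'|$ and $d_j=\min\{|t-t_j|,|t'-t_j|\}$. Then $|\psi_j(t)-\psi_j(t')|\le\log(1+h/(r+d_j))$. At most four indices have $kr\le d_j<(k+1)r$. Therefore

$$
\|\psi(t)-\psi(t')\|^2\le4\sum_{k\ge1}\log^2\Big(1+\frac h{kr}\Big)\le\frac{4h}r\int_0^\infty\log^2(1+1/s)\,ds=Cnh.
$$

The $\frac12$-Hölder constant is at most $C\sqrt n$, and (18) follows again. $\square$

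### D.3 Exponential features

*Proof of Corollary 6.* Multiplying $F$ by a positive scalar function does not change $u=F/\|F\|$. After translating $t$, we may therefore assume $\|t\|\le r$, $\|b_i\|\le B$, and $\sum_ic_i^2=1$. Then $e^{-Br}\le\|F(t)\|\le e^{Br}$.

Define $A_kx=\sum_ix_ic_ib_i^{\otimes k}$, so that $\|A_k\|_{\mathrm{HS}}\le B^k$. Expanding the exponentials gives

$$
|\langle x,F(t)-F(0)\rangle|\le\sum_{k\ge1}\frac{r^k}{k!}\|A_kx\|.
$$

Since $u(t)-F(0)=(F(t)-F(0))/\|F(t)\|+(\|F(t)\|^{-1}-1)F(0)$, the range $U$ of $u$ satisfies

$$
w_U(x)\le2e^{Br}\sum_{k\ge1}\frac{r^k}{k!}\|A_kx\|+2(e^{Br}-1)|\langle x,F(0)\rangle|.
$$

Part 3 of Lemma 3 gives $\tau\le2(e^{2Br}-1)$. The probability bound follows from Theorem 1 if $Br\le1$, and from $\mathcal R_1\ge1/\pi$ otherwise. $\square$

## E Product Laws and Dispersion

*Proof of Proposition 7.* We use the following theorem of Rudelson and Vershynin (2015). If a random vector has independent coordinates with densities at most $K$, its projection on any unit vector has density at most $\sqrt2K$. Applied to $X=\alpha-m$, it gives the bound on $\mathcal R_0$.

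Let $Y$ and $Z=\langle X,v\rangle$ be projections on two orthonormal vectors, and let $\lambda=\pm1/(2R)$. Hoeffding's lemma gives $\mathbb Ee^{\lambda Z}\le e^{1/8}$. Tilt the law of $X$ by $e^{\lambda Z}/\mathbb Ee^{\lambda Z}$. The coordinates remain independent. Their densities are at most $e\kappa$, because $|\lambda v_iX_i|\le1$ and $\mathbb Ee^{\lambda v_iX_i}\ge1$. The projection theorem for the tilted law yields

$$
\mathbb E[e^{\lambda Z}\mathbf 1\{Y\in J\}]\le\sqrt2\,e^{9/8}\kappa|J|.
$$

Since $|Z|\le(2R/e)(e^{Z/(2R)}+e^{-Z/(2R)})$, we obtain $\mathcal R_1\le4\sqrt2\,e^{1/8}\kappa R\le7\kappa R$. Theorem 1 for $X$ and the boundary $(a+\langle m,u\rangle,u)$ proves (9). $\square$

*Proof of Corollary 8.* Let $\hat\mu$ be the empirical law, and let $\mathcal C$ be the class of all closed slabs and fans. Each member has the form $(H_1\cup H_2\cup H_3)\cap(H_4\cup H_5\cup H_6)$ for closed halfspaces $H_j$. By Sauer's lemma, the shatter function of $\mathcal C$ satisfies $\Pi(2T)\le(2T+1)^{6(N+1)}$.

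Put $\Delta=T^{-1}\log(4\Pi(2T)/\beta)$. The Vapnik–Chervonenkis relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) states that, with probability at least $1-\beta$,

$$
\hat\mu(W)-\mu(W)\le2\sqrt{\hat\mu(W)\Delta}\qquad\text{for all }W\in\mathcal C.
$$

On this event, $\hat\mu(W)\le2\mu(W)+4\Delta$ throughout $\mathcal C$.

Take any boundary. If $\tau>2/5$, then $\Psi(a,u)\ge1$ and (10) is trivial. Otherwise, integrate (12) against $\hat\mu$ and apply the last inequality to the slab and to each fan. By (11) and (15),

$$
\hat\mu(\mathcal A(a,u))\le2\Psi(a,u)+4\Big(1+\frac{32}3\Big)\Delta.
$$

Multiplying by $T$ proves (10). $\square$
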